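\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,makecell,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ind}[1]{\mathbb{I}\{#1\}}
\newcommand{\Mt}{\widetilde{M}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cE}{\mathcal{E}}

\title{Escaping Goodhart's law with several metrics.\\
Exact criteria for Goodhart-proof aggregation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Goodhart's law warns that optimising a proxy metric eventually stops serving the goal that the metric stands for. Its formalisations for a single metric tie the outcome to the tail of the discrepancy between metric and goal, which is seldom known. In this work, we determine exactly when several metrics can be aggregated into one whose optimisation drives the expected goal to infinity. The metrics may share sources of error. They then count as $\kappa$ independent metrics, where $\kappa$ is the fractional independence number of the sharing pattern. For an unbounded integrable goal $G\ge0$, such an aggregate exists for \emph{all} discrepancies independent of $G$, however heavy tailed, if and only if
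\[
\sum_{n\ge1}\big(n\,\Prob(n\le G<n+1)\big)^{1/\kappa}=\infty .
\]
Two independent metrics thus always suffice for a Pareto goal of infinite variance. Monotone rules, such as the mean, the median or the minimum, never give this guarantee. We also prove exact criteria under moment constraints and under unrestricted dependence on the goal, give an explicit rule that never observes the goal, and find the sharp growth in $\kappa$ of what can be secured for a light tailed goal.
\end{abstract}

\section{Introduction}

Goodhart's observation on monetary targets~\cite{Goo75}, in the form given to it by Strathern~\cite{Str97}, is now a measurable phenomenon in machine learning~\cite{GSH23}. It was formalised in~\cite{EH24,KTG24} by writing a metric as $M=G+\xi$, with $G$ the goal and $\xi$ an independent discrepancy, and following $\E[G\mid M>m]$ as $m$ grows. Majka and El-Mhamdi~\cite{ME25} removed the independence assumption. Their general theorem says that a heavy tailed goal is safe to optimise when both tails of the discrepancy are exponentially light.

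Such a hypothesis is hard to check, since the discrepancy cannot be observed without the goal. What one often has instead is several metrics. The authors of~\cite{ME25} therefore ask for rules that aggregate $M_1,M_2,\dots$ into a more robust metric, and they regard this as key for alignment. We determine when such a rule exists. The main finding is that, for a class of goals that we characterise, finitely many metrics remove the need for any hypothesis on the tails of the discrepancies.

We contribute the following.
\begin{itemize}
\item A necessary and sufficient condition for a Goodhart-proof aggregate to exist for all discrepancies with a given moment bound, or with none. It assumes no regularity of the laws and covers every pattern of shared errors.
\item The corresponding condition for monotone rules, which is strictly more demanding.
\item An explicit rule, computed from the law of the metrics, that keeps the correlation with a power law goal close to one under unlimited optimisation.
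\item A necessary and sufficient condition when the discrepancies depend on the goal in an arbitrary way. The minimum is then optimal among all rules.
\item The sharp asymptotics of the best expected goal that can be secured when the goal is light tailed and no escape is guaranteed.
\end{itemize}

\paragraph{Paper structure.} Section~\ref{sec:related} reviews earlier work and Section~\ref{sec:model} sets up the model. Section~\ref{sec:results} gives an overview, then the theorems with sketches of their proofs. Section~\ref{sec:discussion} discusses their meaning and limits. Complete proofs are in the Appendix.

\section{Related Work}\label{sec:related}

\paragraph{Formalisations with One Metric.}
El-Mhamdi and Hoang~\cite{EH24} separate a weak and a strong Goodhart's law. They show that a discrepancy of bounded conditional variance can be infinitely harmful if it depends on the goal. Kwa, Thomas and Garriga-Alonso~\cite{KTG24} give tail conditions under which an independent discrepancy is harmless or cancels all gains. Majka and El-Mhamdi~\cite{ME25} add the benign case and study dependence. We use their model of optimisation and their vocabulary.

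\paragraph{Ensembles of Reward Models.}
Coste et al.~\cite{CAKK24} find experimentally that optimising the minimum of an ensemble, or penalising its disagreement, reduces over-optimisation. Eisenstein et al.~\cite{E24} find that shared errors survive. On the theoretical side, \cite{MMTD26} proves a $1/\sqrt{k}$ convergence rate for an average of $k$ rewards, and \cite{AS26} gives finite search guarantees based on the covariance of the errors. The effective size of an ensemble is usually defined through the variance of its mean~\cite{AS26,YV26}. We know of no earlier characterisation of what arbitrary aggregation rules achieve under unlimited optimisation. We will see that covariances do not determine it.

\paragraph{Conflict Resolution in Bayesian Statistics.}
Whether a posterior follows the prior or a group of outlying observations has been studied since Dawid~\cite{Daw73}; see~\cite{OH90,DA07}. For independent errors with Student-like densities, O'Hagan's calculus of credences~\cite{OH90} adds up the exponents of the densities in each group. This anticipates the quantity $\kappa(1+q)$ in Table~\ref{tab:summary}. That theory concerns given error densities with regular tails, whereas our discrepancies have arbitrary laws and need not be independent. The intuition that independent witnesses rarely tell the same lie is also old~\cite{BH03}.

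\paragraph{Inequalities for Shared Sources.}
We bound the probability of joint errors with Finner's inequality~\cite{Fin92}, as is done for correlations in networks in~\cite{R19}. Building extremal examples from the dual linear programme is a standard device~\cite{FK98}. One step in Theorem~\ref{th:light} is a tail bound in the style of~\cite{GLSS15}.

\section{Model}\label{sec:model}

The goal $G$ is an integrable random variable with law $\mu$, unbounded above. We write $\mu_n=\Prob(n\le G<n+1)$ for $n\in\mathbb Z$, $\one=(1,\dots,1)$, $\|x\|=\max_i|x_i|$, and $\E[X;\cE]$ for the integral of $X$ over an event $\cE$.

\paragraph{Metrics and shared errors.}
Metrics often have sources of error in common, such as a dataset or a pretrained model. A \emph{pattern} $H$ is a family of nonempty subsets of $\{1,\dots,k\}$ that covers $\{1,\dots,k\}$. Each $e\in H$ lists the metrics affected by a source $Z_e$. A \emph{system} with pattern $H$ is a vector $M=(M_1,\dots,M_k)$ with
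\[
M_i=G+\xi_i,\qquad \xi_i=\phi_i\big(G,(Z_e)_{e\ni i}\big),
\]
where $G$ and the $Z_e$ are mutually independent and the $\phi_i$ are measurable. For $k=1$ this allows every joint law of $(G,\xi)$. We write $\Prob_g$ and $\E_g$ when $G$ is frozen at the value $g$. The \emph{effective number of metrics} is the fractional independence number
\begin{equation}\label{eq:kappa}
\kappa=\max\Big\{\sum_i w_i:\ w\ge0,\ \sum_{i\in e}w_i\le1\ \ \forall e\Big\}
=\min\Big\{\sum_e y_e:\ y\ge0,\ \sum_{e\ni i}y_e\ge1\ \ \forall i\Big\}.
\end{equation}
The two values agree by linear programming duality, and $1\le\kappa\le k$. We have $\kappa=k$ if nothing is shared, and $\kappa=1$ if one source affects every metric. Three metrics with one source for each pair have $\kappa=3/2$.

\paragraph{Accuracy.}
A \emph{gauge} is a nondecreasing function $\psi:[0,\infty)\to[1,\infty)$. A system is \emph{$\psi$-accurate} if
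\begin{equation}\label{eq:acc}
\sup_{g,i}\E_g\,\psi(|\xi_i|)<\infty
\qquad\text{and}\qquad
\lim_{r\to\infty}\sup_g\Prob_g(\|\xi\|>r)=0 .
\end{equation}
The second condition is automatic if $\psi$ is unbounded or if the $\phi_i$ ignore $G$. The gauge $\psi\equiv1$ imposes no moment at all. The bounds are conditional on $G$ because unconditional bounds would let all the discrepancies be one unbounded function of the goal. A gauge is \emph{submultiplicative} if $\psi(s+t)\le\psi(s)\psi(t)$, as are $1$, $(1+t)^q$ and $e^{\theta t}$.

\paragraph{Dependence on the goal.}
A system is \emph{goal-independent} if the $\phi_i$ ignore $G$. It has \emph{finite resolution} if they depend on $G$ only through $\lfloor NG\rfloor$ for some integer $N\ge1$. For an integer valued goal, finite resolution is no restriction.

\paragraph{Aggregation.}
A \emph{rule} is a Borel function $A:\R^k\to\R$, and $\Mt=A(M)$ is the aggregated metric. A rule is \emph{monotone} if it is nondecreasing in each coordinate. It is \emph{Goodhart-proof} for a system if
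\[
\E[G\mid\Mt>m]\longrightarrow\infty\qquad\text{as } m\uparrow\operatorname{ess\,sup}\Mt .
\]
This excludes the weak Goodhart's law of~\cite{ME25}, where the expected goal stays bounded, and the strong one, where it falls to the bottom of its support. The \emph{ceiling} of a system is $\operatorname{ess\,sup}\E[G\mid M]$. It bounds the expected goal under every reweighting that depends only on $M$, which includes thresholding, best-of-$n$ selection and exponential tilting of any aggregate.

\section{Results}\label{sec:results}

\subsection{Overview}

For a given goal, pattern and gauge, we ask whether \emph{every} $\psi$-accurate system admits a Goodhart-proof rule. The rule may depend on the system. We answer in three settings, and Table~\ref{tab:summary} evaluates the answers on standard examples.

Two mechanisms are at work. To deceive the minimum, all the discrepancies must be large, and only a moment bound makes this unlikely enough. To deceive a rule that rewards agreement, they must all be large \emph{by the same amount}. A discrepancy has total mass one to spread over all possible amounts, so at most levels this is unlikely, whatever the tails. The second mechanism accounts for the first column of the table.

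\begin{table}[ht]
\centering
\begin{tabular}{c|c|c|c|c}
Goal & Gauge
& \makecell{All rules,\\finite resolution\\(Theorem~\ref{th:main})}
& \makecell{Monotone rules,\\finite resolution\\(Theorem~\ref{th:mono})}
& \makecell{All rules,\\any dependence\\(Theorem~\ref{th:free})}\\\hline
Pareto & $1$ & $\kappa\ge\gamma$ & never & never\\
Pareto & $(1+t)^q$ & $\kappa(1+q)\ge\gamma$ & $\kappa q\ge\gamma-1$ & $\kappa q\ge\gamma-1$\\
Exponential & $(1+t)^q$ & never & never & never\\
Exponential & $e^{\theta t}$ & $\kappa\theta\ge1$ & $\kappa\theta\ge1$ & $\kappa\theta\ge1$
\end{tabular}
\caption{Necessary and sufficient conditions for a Goodhart-proof rule to be guaranteed. The Pareto goal has tail $t^{-\gamma}$ with $\gamma>1$, the exponential goal has tail $e^{-t}$, and $q,\theta>0$.}
\label{tab:summary}
\end{table}

\subsection{Arbitrary rules}

In this subsection and the next, we assume that the left tail of the goal satisfies
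\begin{equation}\label{eq:left}
\sum_{n<0}(|n|\mu_n)^{1/\kappa}<\infty .
\end{equation}
This holds, for instance, if $G$ is bounded below or has an exponentially light left tail.

\begin{theorem}\label{th:main}
Let $H$ be a pattern and $\psi$ a submultiplicative gauge, and assume \eqref{eq:left}. The following are equivalent.
\begin{enumerate}
\item[(a)] Every $\psi$-accurate finite resolution system with pattern $H$ has a Goodhart-proof rule.
\item[(b)] Every $\psi$-accurate goal-independent system with pattern $H$ has a Goodhart-proof rule.
\item[(c)] $\displaystyle\sum_{n\ge1}\psi(n)\,(n\mu_n)^{1/\kappa}=\infty$.
\end{enumerate}
If (c) fails, one of the systems in (b) has a finite ceiling.
\end{theorem}

The complete proof is in Appendix~\ref{app:main}.

\begin{proof}[Proof sketch]
Select the candidates whose metrics are all close to $n$. If their expected goal is bounded in $n$, then poor candidates produce this event with probability at least of order $n\mu_n$. By Finner's inequality, some discrepancy must put mass of order $(n\mu_n)^{1/\kappa}$ near $n$. Under (c), this is more mass than is available.

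For the converse we must defeat all rules at once. We first build an error that adds about $n$ to every metric with probability of order $n\mu_n$, and to a given metric with probability at most $(n\mu_n)^{1/\kappa}$. Each metric then accumulates copies of this error until it first draws zero. By renewal, the law of the result dominates a weighted sum of its own translates. Poor candidates therefore reproduce every configuration of metrics that good candidates can produce, errors included.
\end{proof}

For $\psi\equiv1$ and $\kappa>1$, condition (c) says that the probability law proportional to $(n\mu_n)_{n\ge1}$ has infinite R\'enyi entropy of order $1/\kappa$. It involves no property of the discrepancies other than $\kappa$. One metric never satisfies it, as $G$ is integrable. For a Pareto goal, two independent metrics suffice exactly when $\gamma\le2$. Three metrics with one source for each pair suffice exactly when $\gamma\le3/2$, although no two of them need be independent.

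Exact independence of the sources is not essential. If $G\ge0$, multiplying the joint law of $(G,M)$ by a density between $1/C$ and $C$ changes $\E[G\mid\Mt>m]$ by a factor of at most $C^2$. Goodhart-proof rules therefore remain so.

\subsection{Monotone rules}

It seems natural to require that improving one metric never lowers the aggregate. The next theorem gives the cost of this requirement.

\begin{theorem}\label{th:mono}
Under the assumptions of Theorem~\ref{th:main}, every $\psi$-accurate finite resolution system with pattern $H$ has a monotone Goodhart-proof rule if and only if
\begin{equation}\label{eq:mono}
\sum_{n\ge1}\big(\psi(n)-\psi(n-1)\big)\,\E[G;G\ge n]^{1/\kappa}=\infty .
\end{equation}
If \eqref{eq:mono} holds, the rule can be taken to be a nondecreasing function of $\min_iM_i$. If it fails, there is a $\psi$-accurate goal-independent system with pattern $H$ for which $\E[G\mid A(M)>m]$ is bounded above, uniformly over all monotone rules $A$ and thresholds $m$.
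\end{theorem}

The complete proof is in Appendix~\ref{app:mono}.

\begin{proof}[Proof sketch]
We follow the previous argument with half-lines in place of windows. To deceive a monotone rule, an error may overshoot the level it imitates. One large error then serves for all smaller levels, and tail sums replace point masses.
\end{proof}

For $\psi\equiv1$, every term of \eqref{eq:mono} is zero. So, for every goal and every number of metrics, there are independent discrepancies that put all monotone rules under the weak Goodhart's law simultaneously. When the goal satisfies (c), a non-monotone rule escapes those same discrepancies.

\subsection{Heavy tailed goal and arbitrary tails for the discrepancies}

The rule in the proof of Theorem~\ref{th:main} is chosen with knowledge of the system, and it may discard most good candidates. For power law goals, a slightly larger $\kappa$ removes both defects.

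Fix $\varepsilon\in(0,1/2)$ and an integer $r\ge1$ with $\sup_g\Prob_g(\|\xi\|>r)\le\varepsilon$. The metrics \emph{agree at level $n$} on the event
\begin{equation}\label{eq:agree}
\cA_n=\{n-r\le M_i<n+r+1\ \text{ for all } i\}.
\end{equation}
Let $u_n=\Prob(\cA_n)$. Call a level $n\ge1$ \emph{trusted} if agreement is not abnormally frequent there:
\[
u_n\le\frac{8r}{\varepsilon}\,\min_{n/2\le l\le n}u_l .
\]
Let $\Mt$ be the largest trusted level at which the metrics agree, and $0$ if there is none. Apart from $r$ and $\varepsilon$, this rule uses only the law of $M$. It needs no observation of the goal and no knowledge of the pattern.

\begin{theorem}\label{th:blind}
Suppose that $\mu_n=n^{-\gamma-1}\ell(n)$ and $\mu_{-n}=O(\mu_n)$ as $n\to\infty$, with $\gamma>1$ and $\ell$ slowly varying. Let $\psi(t)=(1+t)^q$ with $q\ge0$. If $\kappa(1+q)>\gamma+1$, then for every $\psi$-accurate finite resolution system, the above rule satisfies the following as $m\to\infty$.
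\begin{enumerate}
\item[(i)] $\E\big[\,|G-\Mt|\;\big|\;\Mt>m\big]=o(m)$. In particular, $\E[G\mid\Mt>m]\ge m+o(m)$.
\item[(ii)] $(1-\varepsilon)^2-o(1)\le\Prob(\Mt>m)/\Prob(G>m)\le1+o(1)$.
\item[(iii)] If $\gamma>2$, then $\operatorname{Corr}(G,\Mt\mid\Mt>m)\to1$.
\end{enumerate}
If $\kappa(1+q)<\gamma+1$, then for some $b>0$ and some $\psi$-accurate goal-independent system, $\E[G_+^b\mid M]$ is bounded. No rule then sends the selected goal to infinity in probability.
\end{theorem}

The complete proof is in Appendix~\ref{app:blind}.

\begin{proof}[Proof sketch]
The counting argument of Theorem~\ref{th:main} shows that false agreement has probability $o(\mu_n)$ at all levels outside a set of density zero. The exceptional levels might still carry most of the mass. The test removes those that are too heavy, and the remaining ones are too few to matter.
\end{proof}

The lower bound in (i) is the conclusion of the general theorem of~\cite{ME25}. That theorem uses one metric and any coupling, but needs exponentially light discrepancies. With $\kappa>\gamma+1$ and finite resolution, the discrepancies need no moment at all. By (iii), the outcome for $\gamma>2$ is the best of the four in~\cite{ME25}, namely no Goodhart. By (i) and (ii), the rule selects almost the same candidates as an observer of the goal would when $\varepsilon$ is small.

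\subsection{Unrestricted dependence on the goal}

We now let the $\phi_i$ depend on $G$ in any way. Neither \eqref{eq:left} nor submultiplicativity is needed.

\begin{theorem}\label{th:free}
Let $G$ be atomless, $H$ a pattern and $\psi$ an unbounded gauge. Every $\psi$-accurate system with pattern $H$ has a Goodhart-proof rule if and only if
\begin{equation}\label{eq:free}
\E\big[G_+\,\psi\big((G-c)_+\big)^{\kappa}\big]=\infty\qquad\text{for every } c\ge0 .
\end{equation}
If \eqref{eq:free} holds, the rule can be taken to be a nondecreasing function of $\min_iM_i$. If it fails, one of these systems has a finite ceiling.

Moreover, if the support of $G$ has minimum $0$ and $\E[G\psi(G)^\kappa]<\infty$, then one of these systems satisfies $\E[G\mid A(M)>m]\to0$ for every rule with $\min_ix_i\le A(x)\le\max_ix_i$.
\end{theorem}

The complete proof is in Appendix~\ref{app:free}.

\begin{proof}[Proof sketch]
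Finner's inequality bounds the $\psi^\kappa$-moment of $(\min_i\xi_i)_+$, which gives sufficiency. For necessity, the fine digits of a low goal tell all the metrics which high value to imitate. Agreement then costs nothing, and only the size of the error has to be paid for.
\end{proof}

For discrepancies with bounded conditional second moment, as in the worst case example of~\cite{EH24}, the criterion is $\E[G_+^{2\kappa+1}]=\infty$. For a standard Gaussian goal and $\psi(t)=e^{t^2/2\sigma^2}$, it is $\kappa>\sigma^2$. The last statement of the theorem shows that, with an exponential goal and polynomial moment bounds, the strong Goodhart's law can strike the mean, the median and the minimum of any number of metrics.

\subsection{Light tailed goal and heavy tailed discrepancies}

Here no number of metrics guarantees an escape, so we ask how high the ceiling can be made.

\begin{theorem}\label{th:light}
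Let $G$ be atomless with $-\log\Prob(G>t)\sim\alpha t^\beta$, where $\alpha,\beta>0$, and let $q>0$. Let $V(H)$ be the infimum of the ceilings of the systems with pattern $H$ such that $\E_g|\xi_i|^q\le1$ for all $g$ and $i$. Then, uniformly over patterns as $\kappa\to\infty$,
\[
V(H)\sim\Big(\frac{q\,\kappa\log\kappa}{\alpha\beta}\Big)^{1/\beta}.
\]
Thresholding a weighted quantile of the metrics secures any fixed fraction less than one of this value, for all these systems at once. In contrast, for one of these systems, no function of the average of the $k$ metrics achieves more than $(1+o(1))(q\log k/\alpha)^{1/\beta}$.
\end{theorem}

The complete proof is in Appendix~\ref{app:light}.

\begin{proof}[Proof sketch]
Nearly all the metrics can be inflated by about $t$ with probability about $t^{-q\kappa}$, and not more often. The ceiling is the level at which this probability meets $e^{-\alpha t^\beta}$. To inflate the average by $t$, it is enough to inflate one metric by $kt$.
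\end{proof}

With $k$ independent metrics and a Gaussian goal, a good rule thus secures an expected goal of order $\sqrt{k\log k}$. The average secures at most order $\sqrt{\log k}$.

\section{Discussion}\label{sec:discussion}

With one metric, guarantees against Goodhart's law rest on the tail of the discrepancy. With several, they can rest instead on how spread out the goal is and on which errors the metrics share. The price is monotonicity: the aggregate must sometimes fall when one metric rises alone. This gives a theoretical reason for penalising disagreement, as in~\cite{CAKK24}. Theorem~\ref{th:free} marks the limit of that approach. Once the errors can coordinate through the goal itself, no rule has a better criterion than the minimum.

Several questions remain.

\paragraph{Measuring diversity.}
Correlations cannot replace $\kappa$. Take a Pareto goal with $\gamma>3$ and $\psi(t)=(1+t)^2$. Any $k\ge\gamma/3$ independent metrics suffice. With one common source, the system of Lemma~\ref{lem:mimic} has a finite ceiling for every $k$, yet its discrepancies have arbitrarily small correlations (take $n_0$ large in the proof). It would be useful to bound $\kappa$ from the provenance of the metrics or from unlabelled scores.

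\paragraph{Finite samples.}
The rule of Theorem~\ref{th:blind} uses the exact probabilities $u_n$. They can be estimated without labels, but we have not determined the sample size required.

\paragraph{Weaker assumptions.}
Condition \eqref{eq:left} is used only for sufficiency in Theorems~\ref{th:main} and~\ref{th:mono}, and we do not give the criteria for heavier left tails. We also do not treat goals that are coupled with the sources themselves, or metrics controlled by an adversary who observes the other metrics.

\begin{thebibliography}{MMTD26}

\bibitem[AS26]{AS26} F. Afrin and I. F. Shihab. Evaluator ensembles under reward hacking: covariance geometry and finite-search guarantees. arXiv:2608.08002, 2026.

\bibitem[BGT87]{BGT87} N. H. Bingham, C. M. Goldie and J. L. Teugels. \emph{Regular Variation}. Cambridge University Press, 1987.

\bibitem[BH03]{BH03} L. Bovens and S. Hartmann. \emph{Bayesian Epistemology}. Oxford University Press, 2003.

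\bibitem[CAKK24]{CAKK24} T. Coste, U. Anwar, R. Kirk and D. Krueger. Reward model ensembles help mitigate overoptimization. In \emph{ICLR}, 2024.

\bibitem[DA07]{DA07} A. Desgagn\'e and J.-F. Angers. Conflicting information and location parameter inference. \emph{Metron}, 65(1):67--97, 2007.

\bibitem[Daw73]{Daw73} A. P. Dawid. Posterior expectations for large observations. \emph{Biometrika}, 60:664--667, 1973.

\bibitem[E+24]{E24} J. Eisenstein et al. Helping or herding? Reward model ensembles mitigate but do not eliminate reward hacking. In \emph{COLM}, 2024.

\bibitem[EH24]{EH24} E.-M. El-Mhamdi and L.-N. Hoang. On Goodhart's law, with an application to value alignment. arXiv:2410.09638, 2024.

\bibitem[Fin92]{Fin92} H. Finner. A generalization of H\"older's inequality and some probability inequalities. \emph{Annals of Probability}, 20:1893--1901, 1992.

\bibitem[FK98]{FK98} E. Friedgut and J. Kahn. On the number of copies of one hypergraph in another. \emph{Israel Journal of Mathematics}, 105:251--256, 1998.

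\bibitem[GLSS15]{GLSS15} D. Gavinsky, S. Lovett, M. Saks and S. Srinivasan. A tail bound for read-$k$ families of functions. \emph{Random Structures \& Algorithms}, 47:99--108, 2015.

\bibitem[Goo75]{Goo75} C. Goodhart. Monetary relationships: a view from Threadneedle Street. \emph{Papers in Monetary Economics}, 1975.

\bibitem[GSH23]{GSH23} L. Gao, J. Schulman and J. Hilton. Scaling laws for reward model overoptimization. In \emph{ICML}, 2023.

\bibitem[KTG24]{KTG24} T. Kwa, D. Thomas and A. Garriga-Alonso. Catastrophic Goodhart: regularizing RLHF with KL divergence does not mitigate heavy-tailed reward misspecification. In \emph{NeurIPS}, 2024.

\bibitem[ME25]{ME25} A. Majka and E.-M. El-Mhamdi. The strong, weak and benign Goodhart's law. An independence-free and paradigm-agnostic formalisation. arXiv:2505.23445, 2025.

\bibitem[MMTD26]{MMTD26} L. Monteiro Paes, N. Mackraz, B.-J. Theobald and F. Danieli. Theoretical limits of language model alignment. arXiv:2605.07105, 2026.

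\bibitem[O'H90]{OH90} A. O'Hagan. Outliers and credence for location parameter inference. \emph{Journal of the American Statistical Association}, 85:172--176, 1990.

\bibitem[R+19]{R19} M.-O. Renou, Y. Wang, S. Boreiri, S. Beigi, N. Gisin and N. Brunner. Limits on correlations in networks for quantum and no-signaling resources. arXiv:1901.08287, 2019.

\bibitem[Str97]{Str97} M. Strathern. `Improving ratings': audit in the British University system. \emph{European Review}, 5(3):305--321, 1997.

\bibitem[YV26]{YV26} L. Yue and E. A. Vance. Taught alike, graded alike: why better models make the same mistakes. arXiv:2612.02380, 2026.

\end{thebibliography}

\newpage
\appendix
\section{Appendix}

Throughout, $w$ and $y$ are optimal solutions in \eqref{eq:kappa}, and factors with $w_i=0$ are omitted from products. Since $\kappa\ge1$, the map $x\mapsto x^{1/\kappa}$ is countably subadditive on $[0,\infty)$.

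\subsection{Lemmas for sufficiency}

We use Finner's inequality~\cite{Fin92} in the following form. If the $Z_e$ are independent, $F_i\ge0$ is a measurable function of $(Z_e)_{e\ni i}$, and $\sum_{i\in e}w_i\le1$ for every $e$, then
\begin{equation}\label{eq:finner}
\E\prod_iF_i^{w_i}\le\prod_i(\E F_i)^{w_i}.
\end{equation}
It applies under each $\Prob_g$ to functions $F_i$ of $\xi_i$.

Given a $\psi$-accurate system, let $r\ge1$ be an integer with $\sup_g\Prob_g(\|\xi\|>r)\le1/2$, and define $\cA_n$ by \eqref{eq:agree}. At most $2r+1$ of the events $\cA_n$ occur together. For $h\in\mathbb Z$, let $J_h=(h-r-1,h+r+1)$. A real number lies in at most $2r+2$ of these intervals.

\begin{lemma}\label{lem:agree}
For a $\psi$-accurate finite resolution system, there are measures $(\lambda_j)_{j\in\mathbb Z}$ on $\R$ with
\[
K:=\sup_j\int\psi(|x|)\,\lambda_j(dx)<\infty,\qquad
\lim_{t\to\infty}\sup_j\lambda_j(\{|x|>t\})=0,
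\]
such that $\Prob_g(\xi\in J^k)\le\lambda_j(J)^\kappa$ for all $g\in[j,j+1)$ and all Borel sets $J\subset\R$. In particular, $\Prob_g(\cA_n)\le\lambda_j(J_{n-j})^\kappa$ for these $g$.
\end{lemma}

\begin{proof}
Let $\lambda_j(J)=\sum_{l=0}^{N-1}\sum_{i=1}^k\Prob_{j+l/N}(\xi_i\in J)$. The two displayed properties follow from \eqref{eq:acc}. For $g\in[j,j+1)$, finite resolution gives $\Prob_g(\xi_i\in J)\le\lambda_j(J)$ for each $i$. Now apply \eqref{eq:finner} with $F_i=\ind{\xi_i\in J}$. Finally, if $G\in[j,j+1)$ and $\cA_n$ occurs, then every $\xi_i$ lies in $J_{n-j}$.
\end{proof}

\begin{lemma}\label{lem:fail}
Consider any $\psi$-accurate system.
\begin{enumerate}
\item[(i)] If it has no Goodhart-proof rule, there is an integer $v\ge1$ such that
\[
n\mu_n\le4\,\E[(v-G)_+;\cA_n]\qquad\text{for all } n\ge2v .
\]
\item[(ii)] If no nondecreasing function of $\min_iM_i$ is Goodhart-proof, there is an integer $v\ge1$ such that
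\[
\E[G;G\ge n]\le4\,\E\big[(v-G)_+;\ \min_i\xi_i\ge n-r-v\big]\qquad\text{for all } n\ge2v .
\]
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Suppose that the finite numbers $\E[G\mid\cA_n]$, for $n\ge1$ with $\Prob(\cA_n)>0$, are unbounded above. Choose $n_1<n_2<\cdots$ with gaps larger than $2r$ and $\E[G\mid\cA_{n_l}]\ge l$. These events are disjoint. The rule equal to $l$ on $\cA_{n_l}$ and to $0$ elsewhere is Goodhart-proof, which is a contradiction. So for some integer $v\ge1$ and all $n\ge1$,
\[
\E[(G-v)_+;\cA_n]\le\E[(v-G)_+;\cA_n].
\]
For $n\ge2v$ and $g\in[n,n+1)$, we have $g-v\ge n/2$ and $\Prob_g(\cA_n)\ge1/2$. The left side is therefore at least $n\mu_n/4$.

(ii) Let $\cB_n=\{\min_iM_i\ge n-r\}$. Suppose that $\E[G\mid\cB_{n_l}]\to\infty$ along an increasing sequence. The rule $A(x)=\#\{l:\min_ix_i\ge n_l-r\}$ has the $\cB_{n_l}$ as its upper level sets, so it is Goodhart-proof, which is a contradiction. Hence $\E[(G-v)_+;\cB_n]\le\E[(v-G)_+;\cB_n]$ for some integer $v\ge1$ and all $n\ge1$. For $g\ge n\ge2v$, we have $g-v\ge g/2$ and $\Prob_g(\cB_n)\ge1/2$. On $\cB_n\cap\{G<v\}$, we have $\min_i\xi_i\ge n-r-v$. The claim follows.
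\end{proof}

\subsection{Lemmas for necessity}

An \emph{$H$-vector} is a random vector whose $i$th coordinate is a function of $(Z_e)_{e\ni i}$, for some independent sources $(Z_e)_{e\in H}$. We always take these sources independent of $G$. The next lemma is a version, compatible with the pattern, of the fact that the Green measure of a killed random walk is excessive.

\begin{lemma}\label{lem:renew}
Let $\psi$ be submultiplicative. Let $Y$ be an $H$-vector in $\{0,1,2,\dots\}^k$ with
\[
\rho:=\max_i\E[\psi(Y_i);Y_i>0]<1 .
\]
There is an $H$-vector $\zeta\ge0$ with $\E[\psi(\zeta_i);\zeta_i>0]\le\rho/(1-\rho)$ for all $i$, such that for all Borel sets $S\subset\R^k$,
\begin{equation}\label{eq:renew}
\Prob(\zeta\in S)\ge\sum_{z\in\{1,2,\dots\}^k}\Prob(Y=z)\,\Prob(z+\zeta\in S).
\end{equation}
\end{lemma}

\begin{proof}
Take independent copies $Y^{(1)},Y^{(2)},\dots$ of $Y$. Let $\nu_i$ be the number of terms that precede the first zero of the sequence $(Y_i^{(t)})_{t\ge1}$. It is finite almost surely, because $\Prob(Y_i>0)\le\rho<1$. Set $\zeta_i=\sum_{t\le\nu_i}Y_i^{(t)}$. This is an $H$-vector, whose source $e$ is the sequence of copies of $Z_e$.

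Submultiplicativity gives $\E[\psi(\zeta_i);\nu_i=t]\le\rho^t$ for $t\ge1$, and summing proves the moment bound. Let $\zeta'$ be built in the same way from $Y^{(2)},Y^{(3)},\dots$. It has the law of $\zeta$ and is independent of $Y^{(1)}$. When all coordinates of $Y^{(1)}$ are positive, $\zeta=Y^{(1)}+\zeta'$. This gives \eqref{eq:renew}.
\end{proof}

\begin{lemma}\label{lem:mimic}
Let $\psi$ be submultiplicative, and let $\omega_n\ge0$ satisfy $\sum_{n\ge0}\psi(n)(\omega_n\mu_n)^{1/\kappa}<\infty$. There is a $\psi$-accurate goal-independent system with pattern $H$ for which $\E[\omega_{\lfloor G\rfloor}\ind{G\ge0}\mid M]$ is bounded.
\end{lemma}

\begin{proof}
Fix $j\ge0$ with $\mu_j>0$. Choose $n_0\ge j+2$ such that the terms of the series with $n\ge n_0$ sum to at most $1/(2k)$. Put $a_{n-j-1}=(\omega_n\mu_n)^{1/\kappa}$ for $n\ge n_0$, and $a_h=0$ for the other $h\ge1$. Then
\[
\sum_ha_h\le\sum_h\psi(h)a_h\le\frac1{2k}.
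\]

\emph{One round of errors.} For each $h$ with $a_h>0$, let source $e$ mark $h$ with probability $a_h^{y_e}$, independently over $e$ and $h$. Say that $h$ is \emph{offered} to metric $i$ if every $e\ni i$ marks $h$. This has probability at most $a_h$, since $\sum_{e\ni i}y_e\ge1$. Let $Y_i$ be the least $h$ offered to $i$, or $0$ if there is none. Then $Y$ is an $H$-vector with $\rho\le\sum_h\psi(h)a_h<1$. We have $Y=h\one$ whenever all sources mark $h$ and no smaller value is offered to any metric. These two events are independent, so
\[
\Prob(Y=h\one)\ge a_h^\kappa\Big(1-k\sum_{h'}a_{h'}\Big)\ge\frac{a_h^\kappa}2 .
\]

\emph{The system.} Let $\zeta$ be given by Lemma~\ref{lem:renew}. Let $R_1,\dots,R_k$ be independent exponential variables of rate $\theta>\log\psi(1)$, independent of $\zeta$, and set $\xi=\zeta+R$. Storing each $R_i$ in one source that contains $i$ shows that $\xi$ is an $H$-vector. Since $\psi(t)\le\psi(1)^{t+1}$, we have $\E\psi(\xi_i)\le\E\psi(\zeta_i)\,\E\psi(R_i)<\infty$.

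\emph{The bound.} Fix a Borel set $S$ and let $\pi(g)=\Prob(g\one+\xi\in S)$. For all $g\in\R$ and $s\ge0$,
\begin{equation}\label{eq:pi}
\sum_ha_h^\kappa\,\pi(g+h)\le2\pi(g),\qquad \pi(g+s)\le e^{k\theta s}\pi(g).
\end{equation}
The first inequality is \eqref{eq:renew} applied conditionally on $R$. The second holds because the density of $R+s\one$ is at most $e^{k\theta s}$ times that of $R$.

Let $g'\in[j,j+1)$. For $g\in[n,n+1)$ and $h=n-j-1$, we have $0<g-(g'+h)<2$. Hence \eqref{eq:pi} gives
\begin{align*}
\E[\omega_{\lfloor G\rfloor};G\ge n_0,M\in S]
&=\sum_{n\ge n_0}\omega_n\int_{[n,n+1)}\pi\,d\mu\\
&\le e^{2k\theta}\sum_ha_h^\kappa\,\pi(g'+h)\le2e^{2k\theta}\pi(g').
\end{align*}
Averaging over $g'\in[j,j+1)$ with respect to $\mu$ bounds the left side by $2e^{2k\theta}\,\Prob(M\in S)/\mu_j$. As $S$ is arbitrary, the conditional expectation in the statement is at most $\max_{0\le n<n_0}\omega_n+2e^{2k\theta}/\mu_j$.
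\end{proof}

\begin{lemma}\label{lem:decoy}
Let $G$ be atomless and $\psi$ any gauge. Let $B\subset[c,v]$ be an interval with $\mu(B)>0$. Let $\chi\ge0$ be a Borel function that vanishes on $(-\infty,v]$, with
\[
D:=\E\big[\chi(G)\,\psi((G-c)_+)^\kappa\big]\in(0,\infty).
\]
There are a system with pattern $H$ and a nonincreasing function $\tau>v$, defined $\mu$-almost everywhere on $B$, with the following properties.
\begin{enumerate}
\item[(i)] $M=G\one$ when $G\notin B$, and $M_i\in\{G,\tau(G)\}$ when $G\in B$.
\item[(ii)] $\E_g[\psi(|\xi_i|);\xi_i\ne0]\le1$ for all $g$ and $i$.
\item[(iii)] $\Prob(G\in B,M\in S)\ge D^{-1}\mu(B)\,\E[\chi(G);G\one\in S]$ for all Borel sets $S$.
\end{enumerate}
If $\chi(t)=(t-v)_+$, $B=[c,v-1]$ and $D\le\mu(B)$, the ceiling of this system is at most $v$.
\end{lemma}

\begin{proof}
Let $\sigma(dt)=D^{-1}\chi(t)\psi((t-c)_+)^\kappa\mu(dt)$, a probability measure on $(v,\infty)$. Since $\mu$ is atomless, the nonincreasing quantile map $\tau$ sends $\mu(\cdot\mid B)$ to $\sigma$. Let $a(g)=1/\psi(\tau(g)-c)$, and let the sources $U_e$ be uniform on $(0,1)$. Where $\tau(g)$ is defined, set
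\[
\xi_i=(\tau(g)-g)\,\ind{U_e\le a(g)^{y_e}\text{ for all } e\ni i},
\]
and set $\xi=0$ for all other $g$. Then (i) holds. Property (ii) follows from $\Prob_g(\xi_i\ne0)\le a(g)$ and $0<\tau(g)-g\le\tau(g)-c$. Since $\Prob_g(M=\tau(g)\one)=a(g)^\kappa$,
\[
\Prob(G\in B,M\in S)\ge\mu(B)\int\psi(t-c)^{-\kappa}\,\ind{t\one\in S}\,\sigma(dt),
\]
which is (iii). In the last case, $v-G\ge1$ on $B$. So (iii) and (i) give
\[
\E[(v-G)_+;M\in S]\ge\E[(G-v)_+;G\one\in S]=\E[(G-v)_+;M\in S]
\]
for all $S$. This means that $\E[G\mid M]\le v$.
\end{proof}

\subsection{Proof of Theorem~\ref{th:main}}\label{app:main}

Goal-independent systems have finite resolution, so (a) implies (b).

Suppose that (c) fails. Lemma~\ref{lem:mimic} applies with $\omega_n=n+1$. Since $G\le\omega_{\lfloor G\rfloor}\ind{G\ge0}$, the resulting system has a finite ceiling, and (b) fails.

Suppose now that some system as in (a) has no Goodhart-proof rule. By Lemmas~\ref{lem:fail}(i) and~\ref{lem:agree}, for $n\ge2v$,
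\[
n\mu_n\le4\sum_{j<v}(v-j)\mu_j\,\lambda_j(J_{n-j})^\kappa .
\]
Put $c_j=(4(v-j)\mu_j)^{1/\kappa}$ for $j<v$. Then $\sum_{j<v}c_j<\infty$ by \eqref{eq:left}, and subadditivity gives
\[
(n\mu_n)^{1/\kappa}\le\sum_{j<v}c_j\,\lambda_j(J_{n-j}).
\]
If $j<v$ and $x\in J_{n-j}$, then $n\le|x|+v+r$, so $\psi(n)\le\psi(v+r)\psi(|x|)$. Therefore
\[
\sum_{n\ge2v}\psi(n)(n\mu_n)^{1/\kappa}\le(2r+2)\,\psi(v+r)\,K\sum_{j<v}c_j<\infty ,
\]
and (c) fails. Thus (c) implies (a). \qed

\subsection{Proof of Theorem~\ref{th:mono}}\label{app:mono}

Write $\Delta_n=\psi(n)-\psi(n-1)$.

\emph{Sufficiency.} Suppose that, for some $\psi$-accurate finite resolution system, no nondecreasing function of the minimum is Goodhart-proof. Define $c_j$ as in Appendix~\ref{app:main}, with the integer $v$ of Lemma~\ref{lem:fail}(ii). That lemma and Lemma~\ref{lem:agree} give, for $n\ge2v$,
\[
\E[G;G\ge n]^{1/\kappa}\le\sum_{j<v}c_j\,\lambda_j\big([n-r-v,\infty)\big).
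\]
For every real $x$, we have $\sum_{n\ge1}\Delta_n\ind{x\ge n-r-v}\le\psi(|x|+r+v)\le\psi(r+v)\psi(|x|)$. So the terms of \eqref{eq:mono} with $n\ge2v$ sum to at most $\psi(r+v)K\sum_{j<v}c_j$, and \eqref{eq:mono} fails.

\emph{Necessity.} Suppose that the series in \eqref{eq:mono} converges. For an integer $n_0\ge1$ and $h\ge1$, let
\[
T_h=\sum_{n\ge\max(h,n_0)}(n+1)\mu_n\le2\,\E[G;G\ge h].
\]
Take $n_0$ large enough that $T_1\le1$. With sources $U_e$ uniform on $(0,1)$, set
\[
Y_i=\#\{h\ge1:\ U_e\le T_h^{y_e/\kappa}\text{ for all } e\ni i\}.
\]
Since $T_h$ is nonincreasing, $\Prob(Y_i\ge h)\le T_h^{1/\kappa}$ and $\Prob(\min_iY_i\ge h)=T_h$. In particular, $Y$ is finite almost surely and $\Prob(\min_iY_i=n)=(n+1)\mu_n$ for $n\ge n_0$. Moreover,
\[
\E[\psi(Y_i);Y_i>0]\le\psi(0)T_1^{1/\kappa}+\sum_{h\ge1}\Delta_hT_h^{1/\kappa}.
\]
The right side tends to $0$ as $n_0\to\infty$, by dominated convergence. Fix $n_0$ so that it is less than $1$, and let $\xi=\zeta$ be given by Lemma~\ref{lem:renew}.

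Let $A$ be monotone, $S=\{A>m\}$ and $\pi(g)=\Prob(g\one+\xi\in S)$. Then $\pi$ is nondecreasing, and $\Prob(\one+z+\xi\in S)\ge\pi(1+\min_iz_i)$ for all $z$. Applying \eqref{eq:renew} to $S-\one$ gives
\[
\pi(1)\ge\sum_{n\ge n_0}(n+1)\mu_n\,\pi(n+1)\ge\E[G;G\ge n_0,M\in S].
\]
Also $\Prob(M\in S)\ge\pi(1)\Prob(G\ge1)$. Hence $\E[G\mid M\in S]\le n_0+1/\Prob(G\ge1)$ whenever $\Prob(M\in S)>0$. \qed

\subsection{Proof of Theorem~\ref{th:blind}}\label{app:blind}

If $\kappa(1+q)<\gamma+1$, take $0<b<\gamma+1-\kappa(1+q)$ and apply Lemma~\ref{lem:mimic} with $\omega_n=(n+1)^b$. Its series converges, because $q+(b-\gamma-1)/\kappa<-1$. So $\E[G_+^b\mid M]$ is bounded, and Markov's inequality gives the last claim of the theorem.

Assume now that $s:=(\gamma+1)/\kappa<1+q$. Since $\Mt$ is integer valued, we may take $m$ to be an integer. Write $p_m=\Prob(G>m)$. We use the uniform convergence theorem and Karamata's theorem~\cite[Section 1.5]{BGT87}, which give the following as $m\to\infty$:
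\begin{itemize}
\item $\mu_n/\mu_m-(n/m)^{-\gamma-1}\to0$ uniformly over $n\ge m/2$;
\item $p_m\sim m\mu_m/\gamma$, and $\sum_{n>m}n^b\mu_n=O(m^bp_m)$ for $0\le b<\gamma$;
\item $\sum_{|j|\le m}\mu_j^{1/\kappa}$ is $O(m\mu_m^{1/\kappa})$ if $s<1$, and is $m^{o(1)}$ if $s\ge1$.
\end{itemize}
Call a set $\mathcal D$ of positive integers \emph{sparse} if it has $o(m)$ elements in $(m,2m]$. For such a set,
\begin{equation}\label{eq:sparse}
\sum_{n\in\mathcal D,\ n>m}\mu_n=o(p_m).
\end{equation}
Indeed, for each fixed integer $d$, the terms with $n\le2^dm$ contribute $o(p_m)$, and the others at most $(2^{-d\gamma}+o(1))p_m$.

For $\delta\in(0,1)$, define the probability of false agreement
\[
f_n=f_n(\delta)=\Prob\big(\cA_n,\ |\lfloor G\rfloor-n|>\delta n\big).
\]
At most $2r+1$ of the $\cA_n$ occur together, so for $x>0$,
\begin{equation}\label{eq:true}
\sum_{n\ge x}(u_n-f_n)\le(2r+1)\,\Prob\big(G\ge(1-\delta)x\big).
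\end{equation}

\emph{Step 1: for all $\delta\in(0,1)$ and $\eta>0$, the set $\{n:f_n>\eta\mu_n\}$ is sparse.}
Fix an integer $L\ge2$. For $n\in(m,2m]$, write $f_n=f_n'+f_n''$, according to whether $|G|<Lm$ or $|G|\ge Lm$. All sums over $n$ in this step run over $(m,2m]$. First,
\[
\sum_nf_n''\le(2r+1)\Prob(|G|\ge Lm)\le(CL^{-\gamma}+o(1))\,m\mu_m,
\]
with $C$ independent of $L$. Next, Lemma~\ref{lem:agree} and subadditivity give
\begin{align*}
\sum_n(f_n')^{1/\kappa}
&\le\sum_{|j|\le Lm}\mu_j^{1/\kappa}\sum_{n:\,|n-j|>\delta m}\lambda_j(J_{n-j})\\
&\le(2r+2)\Big(\sum_{|j|\le Lm}\mu_j^{1/\kappa}\Big)\sup_j\lambda_j\big(\{|x|>\delta m-r-1\}\big).
\end{align*}
This is $o(m\mu_m^{1/\kappa})$. If $s<1$, the reason is that the supremum tends to $0$. If $s\ge1$, the supremum is $O(m^{-q})$ by Markov's inequality, while $m\mu_m^{1/\kappa}=m^{1-s+o(1)}$ and $1-s>-q$.

On $(m,2m]$, $\mu_n$ is within a constant factor of $\mu_m$. So $f_n'>\eta\mu_n/2$ for $o(m)$ values of $n$. Likewise $f_n''>\eta\mu_n/2$ for at most $(C'L^{-\gamma}/\eta+o(1))m$ values, with $C'$ independent of $L$. Letting $L\to\infty$ proves the claim.

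\emph{Step 2: trusted levels are not too heavy.}
Take $\delta=1/2$. By Step 1, all but $o(n)$ of the integers $l\in[n/2,n]$ have $f_l\le\mu_l=O(\mu_n)$. By \eqref{eq:true}, the sum of $u_l-f_l$ over these $l$ is $O(n\mu_n)$. Hence $\min_{n/2\le l\le n}u_l=O(\mu_n)$. So there is a constant $C_0$ such that
\begin{equation}\label{eq:heavy}
\Prob(\Mt=n)\le u_n\ind{n\text{ is trusted}}\le C_0\mu_n\qquad\text{for all large } n .
\end{equation}

\emph{Step 3: most of the goal's tail lies at trusted levels.}
We have $u_l\ge(1-\varepsilon)\mu_l$ and $\varepsilon<1/2$. So $\min_{n/2\le l\le n}u_l\ge\mu_n/2$ for large $n$, and a large untrusted level has $u_n>4r\mu_n/\varepsilon$. Fix any $\delta\in(0,1)$. Outside a sparse set, such a level also has $f_n\le\mu_n$, and therefore $u_n-f_n\ge(2r+1)\mu_n/\varepsilon$. By \eqref{eq:sparse} and \eqref{eq:true},
\[
\sum_{n>m,\ n\text{ untrusted}}\mu_n\le\big(\varepsilon(1-\delta)^{-\gamma}+o(1)\big)p_m .
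\]
If $\lfloor G\rfloor$ is a trusted level above $m$ and $\|\xi\|\le r$, then $\Mt>m$. Letting $\delta\to0$, we obtain $\Prob(\Mt>m)\ge((1-\varepsilon)^2-o(1))p_m$. This is the lower bound in (ii).

\emph{Step 4: conclusion.}
By \eqref{eq:heavy}, Step 1 and \eqref{eq:sparse}, for all $\delta$ and $\eta$,
\[
\Prob\big(\Mt>m,\ |\lfloor G\rfloor-\Mt|>\delta\Mt\big)\le\sum_{n>m}\min(f_n,C_0\mu_n)\le(\eta+o(1))p_m .
\]
The left side is thus $o(p_m)$. It follows that $\Prob(\Mt>m)\le\Prob(G\ge(1-\delta)m)+o(p_m)$ for every $\delta$, which completes (ii). It also follows, using Step 3, that $G/\Mt\to1$ in probability conditionally on $\Mt>m$.

Let $0<b<\gamma$. By \eqref{eq:heavy}, $\E[\Mt^b;\Mt>m]=O(m^bp_m)$. Also
\[
\E[|G|^b;\Mt>m]\le m^b\Prob(\Mt>m)+\E[|G|^b;|G|>m]=O(m^bp_m).
\]
So, conditionally on $\Mt>m$, the variable $(G-\Mt)/m$ tends to $0$ in probability and has bounded moments of every order below $\gamma$. By uniform integrability, it tends to $0$ in $L^b$ for every $b<\gamma$. The case $b=1$ is (i).

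Finally, let $\gamma>2$. By \eqref{eq:heavy} and (ii), all atoms of the conditional law of the integer valued variable $\Mt$ are uniformly $O(1/m)$. Its conditional variance is therefore at least a positive constant times $m^2$. That of $G-\Mt$ is $o(m^2)$, which proves (iii). \qed

\subsection{Proof of Theorem~\ref{th:free}}\label{app:free}

\emph{Sufficiency.} Consider a $\psi$-accurate system, and let $K_0=\sup_{g,i}\E_g\psi(|\xi_i|)$ and $X=(\min_i\xi_i)_+$. Since $\psi(X)^\kappa\le\prod_i\psi(|\xi_i|)^{w_i}$, inequality \eqref{eq:finner} gives $\E_g\psi(X)^\kappa\le K_0^\kappa$ for all $g$.

Suppose that no nondecreasing function of the minimum is Goodhart-proof. Take $v$ from Lemma~\ref{lem:fail}(ii) and set $c=r+2v$. For every integer $h\ge1$,
\[
\E[G;G\ge c+h]\le4\,\E[(v-G)_+;X\ge h].
\]
Multiplying by $\psi(h)^\kappa-\psi(h-1)^\kappa$ and summing over $h$ gives
\[
\E\big[G\,\big(\psi(\lfloor G\rfloor-c)^\kappa-\psi(0)^\kappa\big);G\ge c\big]\le4K_0^\kappa\,\E(v-G)_+<\infty .
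\]
Hence $\E[G_+\psi((G-c-1)_+)^\kappa]<\infty$, and \eqref{eq:free} fails.

\emph{Necessity.} Suppose that the expectation in \eqref{eq:free} is finite for some $c\ge0$. In Lemma~\ref{lem:decoy}, take $\chi(t)=(t-v)_+$ and $B=[c,v-1]$. As $v\to\infty$, we have $D\to0$ and $\mu(B)\to\Prob(G\ge c)>0$. For large $v$, the lemma gives a system with ceiling at most $v$. It is $\psi$-accurate by property (ii), because $\psi$ is unbounded.

\emph{Strong Goodhart.} Since $\E[G\psi(G)^\kappa]<\infty$, there is a nondecreasing function $\omega\ge1$, tending to infinity, with $\E[\omega(G)G\psi(G)^\kappa]<\infty$. Apply Lemma~\ref{lem:decoy} with $c=0$, $v=1$, $B=[0,1]$ and $\chi(t)=\omega(t)\,t\,\ind{t>1}$. Let $A$ lie between the minimum and the maximum, and let $m>1$. Since $A(t\one)=t$, property (iii) gives
\[
\Prob(\Mt>m)\ge D^{-1}\mu(B)\,\omega(m)\,\E[G;G>m].
\]
By property (i), on $\{\Mt>m\}$ we have either $G>m$, or $G\in B$ and $\tau(G)>m$. In the second case $G\le g_m:=\sup\{g:\tau(g)>m\}$. The function $\tau$ is nonincreasing and finite almost everywhere on $B$, and $0$ is in the support of $\mu$, so $g_m\to0$. Therefore
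\[
0\le\E[G\mid\Mt>m]\le g_m+\frac{D}{\mu(B)\,\omega(m)}\longrightarrow0 .
\]
This completes the proof. \qed

\subsection{Proof of Theorem~\ref{th:light}}\label{app:light}

Let $t_\kappa=(q\kappa\log\kappa/(\alpha\beta))^{1/\beta}$ and $I_\kappa=\alpha t_\kappa^\beta$. Then $I_\kappa\sim q\kappa\log t_\kappa$ and $\kappa=o(I_\kappa)$. Fix $\delta\in(0,1)$. The estimates in the two bounds below depend on $H$ only through $\kappa$.

\emph{Lower bound.} Choose $\varepsilon>0$ with $1-\varepsilon>(1-\delta)^\beta$. Let $m=(1-\delta)t_\kappa$ and
\[
\cE=\Big\{\sum_iw_i\ind{M_i>m}\ge(1-\varepsilon)\kappa\Big\}.
\]
This is the event that a weighted quantile of the metrics exceeds $m$.

If $g>m+(2/\varepsilon)^{1/q}$, then $\Prob_g(M_i\le m)\le\varepsilon/2$ for each $i$. Markov's inequality, applied to $\sum_iw_i\ind{M_i\le m}$, gives $\Prob_g(\cE)\ge1/2$. Hence
\[
\Prob(\cE)\ge\exp\big(-((1-\delta)^\beta+o(1))I_\kappa\big).
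\]
If $g\le(1-\delta)m$, then $\Prob_g(M_i>m)\le p:=(\delta m)^{-q}$, and $p<1$ for large $\kappa$. Apply \eqref{eq:finner} with $F_i=1/p$ on $\{M_i>m\}$ and $F_i=1$ elsewhere. Since $\E_gF_i\le2$, we get
\[
\Prob_g(\cE)\le2^\kappa p^{(1-\varepsilon)\kappa}=\exp\big(-(1-\varepsilon+o(1))I_\kappa\big).
\]
Consequently, uniformly over the systems considered,
\[
\E[G\mid\cE]\ge(1-\delta)m-(m+\E|G|)\,\frac{2^\kappa p^{(1-\varepsilon)\kappa}}{\Prob(\cE)}\ge(1-\delta)^2t_\kappa-o(1).
\]

\emph{Upper bound.} Use the last case of Lemma~\ref{lem:decoy} with $\psi(t)=\max(1,t^q)$, $c=0$ and $v=(1+\delta)t_\kappa$. Property (ii) gives $\E_g|\xi_i|^q\le1$. Fix $\theta$ with $(1+\delta)^{-\beta}<\theta<1$. The function $t^{-\beta}\log t$ is eventually decreasing, and $q\kappa\log v/(\alpha v^\beta)\to(1+\delta)^{-\beta}$. So for large $\kappa$ we have $t^{q\kappa}\le e^{\theta\alpha t^\beta}$ for all $t\ge v$. Thus
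\[
D\le\E\big[Ge^{\theta\alpha G^\beta};G>v\big]\longrightarrow0,
\]
while $\mu([0,v-1])\to\Prob(G\ge0)>0$. Hence $V(H)\le(1+\delta)t_\kappa$ for large $\kappa$. Letting $\delta\to0$ in the two bounds gives $V(H)\sim t_\kappa$.

\emph{The average.} Apply the last case of Lemma~\ref{lem:decoy} to a single metric, with $\psi(t)=k^q\max(1,t^q)$, $c=0$ and $\alpha v^\beta=(1+\delta)q\log k$. Then
\[
D\le k^q\,\E[G^{1+q};G>v]=k^{-\delta q+o(1)}\longrightarrow0 .
\]
For large $k$, we obtain a discrepancy $\xi^\circ$ with $\E_g|k\xi^\circ|^q\le1$ and $\E[G\mid G+\xi^\circ]\le v$. Set $\xi_1=k\xi^\circ$ and $\xi_2=\dots=\xi_k=0$. This system is compatible with every pattern, and the average of its metrics is $G+\xi^\circ$. As $\delta$ is arbitrary, the claim follows. \qed

\end{document}
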